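# Closed-form estimation of the exponential scale under arbitrary two-sided random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansurov, Bozorov and Oltiyev constructed a closed-form estimator of the exponential scale from data censored on both sides. They proved it asymptotically normal when both censoring laws are tied to the lifetime law by power relations. We remove both relations and obtain the rate of convergence. A new estimator, computed in one pass over the ordered sample, is strongly consistent and asymptotically normal for *every* pair of censoring laws under which a complete lifetime is seen with probability $p>0$. No continuity, moment or support condition is needed. Its asymptotic variance is explicit and never exceeds $\alpha^2/p$, where $\alpha$ is the scale. We prove a Berry–Esseen bound $C\rho/\sqrt{np}$, where $C$ is absolute and $\rho$ is an explicit variance ratio, smaller than $1.56$ throughout the original model. The order $(np)^{-1/2}$ is best possible. The original estimator satisfies no such bound: its normal approximation error is of exact order $n^{-1/2}\log n$, and we find the constant.

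## 1 Introduction

A lifetime $X$ may be hidden from the observer in two ways. Follow-up may stop at a time $Y$ before failure, and the unit may already have failed or left by the time $L$ of its first inspection. One then records $Z=\max\{L,\min(X,Y)\}$ and which of the three variables was seen. We take $L,X,Y$ independent, with distribution functions (dfs) $K,F,G$, and estimate $\alpha$ in $F(t)=1-e^{-t/\alpha}$.

Without left censoring, the total time on test divided by the number of failures (Epstein and Sobel 1953) is asymptotically normal for any right-censoring law that lets failures be observed. Mansurov et al. (2026) extended this estimator to a two-sided version of the informative model of Koziol and Green (1976). Their main theorem gives asymptotic normality when $K$ and $G$ are determined by $F$ up to two exponents. They also prove consistency for arbitrary $G$, but the condition on $K$ is essential to their estimator: they report asymptotic biases of 21–26% under gross violations of it. They leave open the rate of the normal approximation.

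The closest work with unrestricted censoring laws is nonparametric. Patilea and Rolin (2006) estimate $K$ by a reverse Kaplan–Meier estimator and use it to reconstruct the number of units at risk. We use their reconstruction. Their limit theorem requires an integrability condition, their (11), which fails everywhere in the informative model.

Our estimator also contains a reverse Kaplan–Meier mean. Under suitable integrability conditions, including $\mathsf EL^2<\infty$, its bare limit law could therefore be drawn from Stute (1995) or Akritas (2000). Those results give no rate and no uniformity in the censoring laws. Chang and Rao (1989) give a Berry–Esseen bound for the Kaplan–Meier estimator at a point. Here the whole time axis contributes, including the part where the risk sets are smallest.

We prove the following.

1. A closed-form estimator $\widehat\alpha_n$ is strongly consistent and asymptotically normal for all $K$ and $G$ with $p=\mathsf P(L\le X<Y)>0$. It satisfies a Berry–Esseen bound of the optimal order $(np)^{-1/2}$ (Theorem 7).
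2. Its variance can be estimated consistently. Moreover, the usual confidence interval based on the number of failures is asymptotically valid uniformly over all censoring laws (Corollary 8).
3. In the informative model the variance is a trigamma expression, and the Berry–Esseen constant is free of both censoring depths (Proposition 9).
4. The estimator of Mansurov et al. approaches normality at the exact rate $n^{-1/2}\log n$ (Theorem 10). This answers their question about the rate.

Section 2 sets up the model. Section 3 develops the new estimator and Section 4 treats the earlier one. Sections 5 and 6 discuss the results and conclude.

## 2 The model of censorship from both sides

### 2.1 Notation and the informative submodel

Let $L$ take values in $[0,\infty)$ and $Y$ in $[0,\infty]$. Put $V=\min(X,Y)$ and
$$\delta^{(0)}=\mathbb I(V<L),\quad \delta^{(1)}=\mathbb I(L\le X<Y),\quad \delta^{(2)}=\mathbb I(L\le Y<X),\quad \nu=1-\delta^{(0)}.$$
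We observe $n$ independent copies of $(Z,\Delta)$, where $\Delta=(\delta^{(0)},\delta^{(1)},\delta^{(2)})$. The dfs of $V$ and $Z$ are $N=1-(1-F)(1-G)$ and $H=KN$. Write
$$T^{(m)}(t)=\mathsf P(Z\le t,\delta^{(m)}=1),\quad p=\mathsf E\delta^{(1)},\quad D_n=\sum_i\delta_i^{(1)},\quad R(t)=\sum_i\mathbb I(Z_i\le t).$$
The only assumption on the censoring laws is $p>0$, which is equivalent to $\mathsf P(L<Y)>0$. The standard normal df is $\Phi$, and $\|\cdot\|_k$ is the $L^k$ norm.

The *informative model* requires that, for some $\beta,\theta>0$,
$$1-G=(1-F)^\theta,\qquad K=N^\beta. \tag{1}$$
Put $\lambda=1/(1+\beta)$ and $\gamma=1/(1+\theta)$. Under (1), $Z$ and $\Delta$ are independent, $\mathsf E\nu=\lambda$, $p=\lambda\gamma$, and $H^{-1}(u)=-\alpha\gamma\log(1-u^\lambda)$. With $J_l(u)=1-(1-l)u^{-l}$ and $\lambda_n=n^{-1}\sum_i\nu_i$, the pseudo-maximum-likelihood estimator of Mansurov et al. is
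$$\alpha_n=\Psi_n(\lambda_n)/D_n,\qquad \Psi_n(l)=\sum_{j=1}^nJ_l(j/n)Z_{(j)}.$$
A dot denotes differentiation in $l$. In this notation their Theorems 3 and 8 read as follows.

**Theorem 1** (Mansurov et al. 2026). *Under (1), $\int_0^1J_\lambda H^{-1}du=\alpha p$ and $\sqrt n(\alpha_n-\alpha)\to\mathcal N(0,\sigma_0^2)$ in law. Here $p^2\sigma_0^2$ is the variance of*
$$\int_1^ZJ_\lambda(H(t))\,dt-\omega\delta^{(0)}-\alpha\delta^{(1)},\qquad \omega=\int_0^1\dot J_\lambda H^{-1}du. \tag{2}$$

### 2.2 Removal of atoms and reversal of time

By scaling, we take $\alpha=1$ in all proofs. Atoms are removed by stretching the time axis. Let $a_1,a_2,\dots$ be the finite atoms of $K$ or $G$, and put $\varphi(t)=t+2\sum_{a_k<t}2^{-k}$. Apply $\varphi$ to $X,L,Y$. If $L=a_k$, add to $\varphi(L)$ an independent uniform variable on $(0,2^{-k})$. If $Y=a_k$, add to $\varphi(Y)$ one on $(2^{-k},2^{1-k})$.

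The indicators are almost surely unchanged. The continuous nondecreasing function $A(s)=\sup\{t:\varphi(t)\le s\}$ recovers the original times. Tied observations are now ordered with the left-censored ones first.

For the general theory we may therefore use the following *continuous scheme*. The dfs $K$ and $G$ are continuous and vanish at $0$, and $F=1-e^{-A}$, with $A(0)=0$ and $A(\infty)=\infty$. Statistics are computed from the values $A(Z_{(j)})$. In this scheme
$$dT^{(0)}=N\,dK,\qquad dT^{(1)}=K(1-N)\,dA,\qquad dT^{(1)}+dT^{(2)}=K\,dN.$$

We use the counting-process calculus of Gill (1983), with time running downwards. Let $\mathcal F_t$ be generated by the observations with $Z_i\ge t$. Let $M_0,M_1,M_\nu$ be the counting measures of the $Z_i$ with $\delta^{(0)}_i=1$, $\delta_i^{(1)}=1$ and $\nu_i=1$, minus their respective compensators
$$R\,\frac{dK}K,\qquad R\,\frac{1-N}N\,dA,\qquad R\,\frac{dN}N.$$
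These are martingale measures as $t$ decreases, and they vanish below $Z_{(1)}$. A second subscript $i$ denotes the contribution of observation $i$. The process $R(t)$, and products over $\{j:Z_{(j)}>t\}$, are predictable.

## 3 Estimation of the exponential scale under arbitrary censorship

### 3.1 The closed-form estimator

In the original time scale, the constant hazard gives, for all $K$ and $G$,
$$\alpha p=\int_0^\infty K(1-N)\,dt=\int_0^\infty(K-H)\,dt.$$
Order the sample, placing left-censored observations first among ties. Estimate $H$ by $R/n$ and $K$ by
$$K_n(t)=\prod_{Z_{(j)}>t}\bigl(1-\delta^{(0)}_{(j)}/j\bigr).$$
This leads to
$$\widehat\alpha_n=\frac{S_n}{D_n},\qquad S_n=\int_0^\infty(nK_n-R)\,dt=\sum_{i=1}^nZ_i-ne_n. \tag{3}$$
Here $e_n$ is the mean of $K_n$. Expanding the product shows that it is computed by the recursion
$$e_0=0,\qquad e_j=e_{j-1}+\delta_{(j)}^{(0)}\,\frac{Z_{(j)}-e_{j-1}}j.$$
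Ratios with $D_n=0$ are set to zero. If no observation is left-censored, then $e_n=0$ and (3) is the total-time-on-test estimator.

### 3.2 Exact linearization

Lemmas 2–5 are stated in the continuous scheme. Throughout Section 3, $C$ is an absolute constant that may change from line to line. Define
$$B(t)=\int_0^tK\,dA,\qquad c=\frac BH,\qquad \xi_i=\int c\,dM_{\nu,i}-\int dM_{1,i},\qquad d\mu=c^2(1-N)\,dT^{(0)}.$$
Integrals involving $c$ are over $\{H>0\}$. Since $B\le AK$, $N\ge1-e^{-A}$ and $A\le2\sinh(A/2)$,
$$c\le A/N\le1+A,\qquad c^2(1-N)\le1. \tag{4}$$

The first lemma uses a Hardy-type integration by parts, as in Efron and Johnstone (1990).

**Lemma 2.** *The $\xi_i$ are independent, identically distributed and centred. Their variance is $\tau^2=p-\mu(0,\infty)>0$, and $\mathsf E\xi_1^4\le Cp$.*

*Proof.* The local martingale defining $\xi_1$ has the single jump $\nu c(Z)-\delta^{(1)}$. By (4) this jump has all moments. Hence $\mathsf E\xi_1=0$ and, using the Burkholder–Davis–Gundy inequality for the fourth moment,
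$$\tau^2=\int c^2K\,dN-2\int c\,dT^{(1)}+p,\qquad \mathsf E\xi_1^4\le C\Bigl(p+\int c^4K\,dN\Bigr).$$
For $k=2,4$, integration by parts gives
$$\int c^kK\,dN=\int\frac{N^{1-k}-1}{k-1}\;d\Bigl(\frac{B^k}{K^{k-1}}\Bigr).$$
The boundary terms are at most $Bc^{k-1}(1-N)$, which vanishes at both ends of $\{H>0\}$.

For $k=2$ the right side equals $2\int c\,dT^{(1)}-\mu(0,\infty)$. This proves the variance formula. For $k=4$, drop the negative $dK$ term and apply Hölder's inequality:
$$\int c^4K\,dN\le4\int c^3dT^{(1)}\le4p^{1/4}\Bigl(\int c^4K\,dN\Bigr)^{3/4}.$$
Thus $\int c^4K\,dN\le256p$.

Finally, $\tau^2=\int(c-1)^2dT^{(1)}+\int c^2dT^{(2)}$. Since $p=\int(1-N)\,dB>0$, some $t$ has $B(t)>0$ and $G(t)<1$. If $\tau=0$, the second integral forces $G$ to be constant on $[t,\infty)$. Then $T^{(1)}$ charges every half-line $(s,\infty)$. As $c\ge B\to\infty$, the first integral is positive, a contradiction. ∎

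Thus $d\mu\le dH$ and $\mu$ has mass at most $p$. Consequently, for every nonincreasing $g\ge0$,
$$\int g(H)\,d\mu\le\int_0^pg(u)\,du. \tag{5}$$
This inequality is what makes the later bounds uniform in $K$ and $G$.

For $t\ge Z_{(1)}$ put
$$\Pi(t)=N(t)\prod_{Z_{(j)}>t}\Bigl(1+\frac{\nu_{(j)}}{j-1}\Bigr).$$

**Lemma 3.** *Almost surely, $S_n-D_n=\sum_i\xi_i+\Gamma_n$, where $\Gamma_n=Q+\eta$ and*
$$Q=-\int c\,(\Pi-1)\,dM_0,\qquad \eta=\nu_{(1)}\Bigl[\Pi\,\frac{A-B/K}N\Bigr](Z_{(1)}).$$

*Proof.* From $R(t)=n\prod_{Z_{(j)}>t}(1-1/j)$ we get $nK_n=R\Pi/N$ for $t\ge Z_{(1)}$. As $t$ decreases to $Z_{(1)}$, the increments of $nK_n/K$ and $R/H$ are $-\Pi\,dM_0/H$ and $-(dM_0+dM_\nu)/H$. Both processes equal $n$ at infinity. Therefore $nK_n-R/N=Km$ on $[Z_{(1)},\infty)$, where
$$m(t)=\int_{(t,\infty)}\frac{dM_\nu-(\Pi-1)\,dM_0}H.$$
Below $Z_{(1)}$ we have $R=0$, $nK_n=\nu_{(1)}(\Pi/N)(Z_{(1)})$ and $m=nK_n/K(Z_{(1)})$. Reading $R/N$ as zero there,
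$$\int(nK_n-R/N)\,dA=\int m\,dB+\eta.$$
Since $D_n=\int dM_1+\int R(1-N)N^{-1}dA$, the left side equals $S_n-D_n+\int dM_1$. By Fubini's theorem, justified by (4), $\int m\,dB=\int c\,dM_\nu+Q$. ∎

### 3.3 Uniform bounds for the remainder

Let
$$\Pi^\circ(t)=N(t)\prod_{Z_{(j)}>t}\bigl(1+\nu_{(j)}/j\bigr).$$
This is the value of $\Pi(t)$ after an extra observation has been placed at or below $t$.

**Lemma 4.** *We have $\mathsf E\eta^4\le C$ and, for every interval $I$,*
$$\mathsf E\Bigl(\int_Ic\,(\Pi-1)\,dM_0\Bigr)^2\le C\int_I\frac{n\,d\mu}{1+nH}. \tag{6}$$
*In particular, $\mathsf E\Gamma_n^2\le C\log(2+np)$.*

*Proof.* *(a) Moments of the products.* For an integer $a\ge1$ let
$$\Theta_a(t)=N(t)^a\prod_{Z_{(j)}>t}\bigl(1+a\nu_{(j)}/j\bigr).$$
Its reverse-time increment is $a\Theta_a\,dM_\nu/R$ while $R\ge1$, and is nonpositive afterwards. It is therefore a nonnegative supermartingale starting from $1$.

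The product $\prod_{j\ge2}(j/(j-1))^a/(1+a/j)$ converges, and its factors are at least $1$. Hence $\Pi^a$ and $(\Pi^\circ)^a$ are at most $C_a\Theta_a$. By the maximal inequality, $\Pi^*=\max(\sup\Pi,\sup\Pi^\circ)$ satisfies $\mathsf P(\Pi^*>x)\le C_ax^{-a}$. Each moment of $\Pi^*$ thus has an absolute bound.

The binomial law gives $\mathsf E[(R+1)\cdots(R+a)]^{-1}\le(nH)^{-a}$. By the Cauchy–Schwarz inequality,
$$\mathsf E\frac{1+\Pi^{*2}}{(R(t)+1)^a}\le\frac C{(1+nH(t))^a},\qquad a=1,2,3. \tag{7}$$

*(b) Fluctuation of $\Pi^\circ$.* The compensator of $(\Pi^\circ-1)^2$ has a density with respect to $dN/N$. This density is $(\Pi^\circ)^2/R$ when $R\ge1$, and $2\Pi^\circ(1-\Pi^\circ)\le1/2$ when $R=0$. By (7),
$$\mathsf E(\Pi^\circ(t)-1)^2\le C\int_t^\infty\frac{dN}{N(1+nH)}\le C\min\Bigl\{-\log N(t),\frac{1-N(t)}{nH(t)}\Bigr\}.$$
The left side is also at most $C$. Hence
$$\mathsf E(\Pi^\circ(t)-1)^2\le C\,\frac{1-N(t)}{1+nH(t)}. \tag{8}$$
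After enlarging $C$, both (7) and (8) hold with the same right sides for samples of size $n-1$, $n-2$ or $n-3$.

*(c) The martingale term.* Write $R(t)$ as a sum of indicators and condition on each in turn. This gives
$$\mathsf E[R(\Pi-1)^2]=nH\,\mathsf E(\Pi^\circ_{n-1}-1)^2,$$
where the subscript is the sample size. The left side of (6) equals $\int_Ic^2\,\mathsf E[R(\Pi-1)^2]\,dK/K$, so (6) follows from (8). By (5), $\mathsf EQ^2\le C\log(1+np)$.

*(d) The boundary term.* By (4), $0\le\eta\le\nu_{(1)}\Pi^*(1+A(Z_{(1)}))$. We have $nH(1-H)^{n-1}\le1$, and $N>1/2$ where $A>1$. Therefore
$$\mathsf E\bigl[\nu_{(1)}(1+A(Z_{(1)}))^8\bigr]\le2^8+\int_{A>1}(1+A)^8n(1-H)^{n-1}K\,dN\le2^8+2\mathsf E(1+A(X))^8.$$
The variable $A(X)$ is standard exponential, so the Cauchy–Schwarz inequality gives $\mathsf E\eta^4\le C$. ∎

To keep the logarithm of Lemma 4 out of the normal approximation, we need the effect of one observation according to its position.

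**Lemma 5.** *For $n\ge4$ and $0<h\le1$,*
$$\mathsf E\bigl[(\Gamma_n-\Gamma_{n-1})^2;\,H(Z_n)>h\bigr]\le\frac Cn\Bigl(1+\log^+\frac ph\Bigr).$$

*Proof.* Write $z=Z_n$, and mark quantities computed from the first $n-1$ observations by a tilde. Comparing ranks gives, when $\widetilde R(t)\ge1$,
$$\frac{\Pi(t)}{\widetilde\Pi(t)}=\Bigl(1+\frac{\nu_n\mathbb I(z>t)}{\widetilde R(z)}\Bigr)\prod_{\widetilde Z_{(j)}>t\vee z}\Bigl(1-\frac{\widetilde\nu_{(j)}}{j^2}\Bigr), \tag{9}$$
the first factor being $1$ if $z\le t$. Put $\Sigma(s)=\sum_{\widetilde Z_{(j)}>s}\widetilde\nu_{(j)}j^{-3}$. Since $\sum_{l\ge j}l^{-2}\le2/j$, the square of the corresponding sum with $j^{-2}$ is at most $4\Sigma(s)$. Thus
$$(\Pi-\widetilde\Pi)^2(t)\le\widetilde\Pi(t)^2\Bigl[\frac{\nu_n\mathbb I(z>t)}{\widetilde R(z)^2}+4\Sigma(t\vee z)\Bigr]. \tag{10}$$
We bound in turn the three terms of
$$\Gamma_n-\Gamma_{n-1}=-\int c\,(\Pi-\widetilde\Pi)\,d\widetilde M_0-\int c\,(\Pi-1)\,dM_{0,n}+(\eta-\widetilde\eta).$$

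*(a) First term.* Let $s\ge t$. Conditioning on an observation at or below $t$ and using (7),
$$\mathsf E\frac{\widetilde R(t)\widetilde\Pi(t)^2}{\widetilde R(s)^2}\le\frac{CnH(t)}{(nH(s))^2}.$$
For $\Sigma(s)$, condition also on an observation with $\nu=1$ at $y>s$. Its rank is $R_{n-3}(y)+2$, and $\widetilde\Pi(t)\le2\Pi^\circ_{n-3}(t)$. Hence (7) gives
$$\mathsf E\bigl[\widetilde R(t)\widetilde\Pi(t)^2\Sigma(s)\bigr]\le Cn^2H(t)\int_s^\infty\frac{K\,dN}{(nH)^3}\le\frac{CnH(t)(1-N(s))}{(nH(s))^2}.$$
Given the last observation, the first term is a martingale integral. By (10), its second moment on $\{H(z)>h\}$ is at most
$$\frac Cn\int c(t)^2\,\mathsf E\Bigl[\frac{\nu_n\mathbb I(z>t)+1-N(t)}{H(t\vee z)^2};\,H(z)>h\Bigr]dT^{(0)}(t).$$
Now $\int_s^\infty KH^{-2}dN\le(1-N(s))/H(s)$, and $H(z)$ is uniform. The inner expectation is therefore at most $3(1-N(t))/(H(t)\vee h)$. We obtain the bound
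$$\frac Cn\int\frac{d\mu}{H\vee h},$$
which has the required size by (5).

*(b) Second term.* The measure $M_{0,n}$ is supported on $[z,\infty)$. There $\Pi=\widetilde\Pi^\circ$, which is independent of the last observation. On $\{H(z)>h\}$ the integral may be restricted to $\{H>h\}$. By the martingale isometry and (8), the second moment on that event is at most $Cn^{-1}\int_{H>h}d\mu/H$. This is bounded as in (a).

*(c) Third term.* If $z>\widetilde Z_{(1)}$, then (9) gives $|\eta-\widetilde\eta|\le\widetilde\eta/\widetilde R(z)$. In all cases, therefore,
$$|\eta-\widetilde\eta|\le\frac{2\widetilde\eta}{\widetilde R(z)+1}+\eta\,\mathbb I(z=Z_{(1)}).$$
By Lemma 4 and the Cauchy–Schwarz inequality, the first summand has second moment at most $C\int_0^1(1+nu)^{-2}du\le C/n$. By symmetry, the second has second moment $\mathsf E\eta^2/n$. ∎

### 3.4 Asymptotic properties

The next lemma adapts to ratios the exchangeable-pair argument of Shao and Zhang (2019). Related bounds for a linear statistic plus a remainder are given by Chen and Shao (2007) and Zhang (2021). For our purposes, the absolute value in the last term must stay outside the expectation.

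**Lemma 6.** *Let $S$ be a symmetric statistic with $S-D_n=\sum_i\xi_i+\Gamma$. Here $\xi_i=\xi(Z_i,\Delta_i)$ is any centred function with variance $\tau^2>0$ and finite fourth moment, and $\mathsf E\Gamma^2<\infty$. Put*
$$\xi_i^y=\xi_i-y(\delta_i^{(1)}-p),\qquad T_y=\frac{\sum_i\xi_i^y+\Gamma}{\tau\sqrt n}.$$
*Let $d$ and $r$ be the changes in $\xi_n^y$ and $\Gamma$ when the last observation is replaced by an independent copy. Then the Kolmogorov distance between $p\sqrt n(S/D_n-1)/\tau$ and $\mathcal N(0,1)$ is at most*
$$\frac C{\sqrt{np}}+C\sup_{y,f}\Bigl\{\frac{(n\mathsf Ed^4)^{1/2}+n\mathsf E|dr|}{n\tau^2}+\frac{|\mathsf E\,\Gamma f(T_y)|}{\tau\sqrt n}\Bigr\}. \tag{11}$$
*The supremum is over $|y|\le\tau/(2\sqrt p)$ and over $1$-Lipschitz $f$ with $|f|\le1$.*

*Proof.* First consider $T=W+U$, where $W$ is a centred sum of functions of the individual observations and $\mathsf EW^2=1$. Let $T^i=T-d_i-r_i$ be the value after resampling observation $i$, with $d_i$ coming from $W$ and $r_i$ from $U$.

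Let $f$ be the bounded solution of $f'(w)-wf(w)=\mathbb I(w\le x)-\Phi(x)$. Then $|f|$, $|f'|$ and $|wf(w)|$ are at most $1$, and $wf(w)$ is increasing (Chen et al. 2011, Lemma 2.3). The function $g(w)=wf(w)+\mathbb I(w>x)$ is increasing, $|g|\le2$, and $|f'(u)-f'(v)|\le|g(u)-g(v)|$. Hence
$$|f(T)-f(T^i)-(d_i+r_i)f'(T)|\le(d_i+r_i)(g(T)-g(T^i)).$$
Exchangeability gives the two identities
$$\mathsf EWf(T)=\tfrac12\sum_i\mathsf Ed_i\bigl(f(T)-f(T^i)\bigr),$$
$$\tfrac12\mathsf E|d_i|(d_i+r_i)\bigl(g(T)-g(T^i)\bigr)=\mathsf E|d_i|(d_i+r_i)g(T).$$
Substitute these in $\mathsf P(T\le x)-\Phi(x)=\mathsf E[f'(T)-Tf(T)]$ to get
$$|\mathsf P(T\le x)-\Phi(x)|\le\mathsf E\Bigl|1-\tfrac12\sum d_i^2\Bigr|+2\mathsf E\Bigl|\sum d_i|d_i|\Bigr|+\tfrac52\sum\mathsf E|d_ir_i|+|\mathsf EUf(T)|.$$
The first two terms involve centred sums of independent variables. Together they are at most $\frac52(\sum\mathsf Ed_i^4)^{1/2}$.

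Now let $|x|\le\sqrt{np}/2$ and $y=x\tau/(p\sqrt n)$. On $\{D_n>0\}$ the event $p\sqrt n(S/D_n-1)/\tau\le x$ is exactly $T_y\le x$, and $\mathsf P(D_n=0)\le e^{-np}$. The standard deviation $\tau_y$ of $\xi_1^y$ satisfies
$$|\tau_y/\tau-1|\le|x|/\sqrt{np}\le1/2.$$
It follows that $|\Phi(x\tau/\tau_y)-\Phi(x)|\le C/\sqrt{np}$. Applying the first part to $T=\tau T_y/\tau_y$ proves the bound for these $x$. The remaining $x$ follow by monotonicity, since $\Phi(-\sqrt{np}/2)\le C/\sqrt{np}$. ∎

We state the main theorem in the original time scale, where $B(t)=\int_0^tK(s)\,ds$.

**Theorem 7.** *Let $X$ be exponential with mean $\alpha$, and let $K$ and $G$ be arbitrary, with $p>0$. Define*
$$\sigma^2=\frac{\alpha^2}p-\frac1{p^2}\int_{\{B>0\}}\frac{B(t)^2\,(1-N(t-))}{H(t-)\,K(t)}\,dK(t). \tag{12}$$
*Then $0<\sigma^2\le\alpha^2/p$, $\widehat\alpha_n\to\alpha$ almost surely, and $\sqrt n(\widehat\alpha_n-\alpha)\to\mathcal N(0,\sigma^2)$ in law. More precisely, there is an absolute constant $C$ such that, for every $n\ge1$,*
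$$\sup_x\Bigl|\mathsf P\Bigl(\frac{\sqrt n(\widehat\alpha_n-\alpha)}\sigma\le x\Bigr)-\Phi(x)\Bigr|\le\frac{C\rho}{\sqrt{np}},\qquad \rho=\frac{\alpha^2}{p\sigma^2}. \tag{13}$$

*Proof.* We pass to the continuous scheme.

*Step 1: variance and consistency.* We have $d\mu=B^2(1-N)N^{-1}K^{-2}dK$. On the interval over which an atom $a$ of $K$ was spread, $B$ and $N$ are constant, with original values $B(a)$ and $N(a-)$. If $B(a)>0$, the integral of $K^{-2}dK$ over that interval is $(K(a)-K(a-))/(K(a)K(a-))$. So the integral in (12) is $\mu(0,\infty)$. Lemma 2 gives $\sigma^2=\tau^2/p^2>0$ and $\rho=p/\tau^2\ge1$.

By Lemma 4, $\sum_n\mathsf E(\Gamma_n/n)^2<\infty$, so $\Gamma_n/n\to0$ almost surely. Lemma 3 and the strong law of large numbers give consistency.

It remains to bound (11), and we may assume $n\ge4$. Since $\tau^2\le p$, we have $|y|\le1/2$. Hence $\mathsf E(\xi_1^y)^4\le Cp$, $\mathsf Ed^2\le Cp$ and $\mathsf Ed^4\le Cp$.

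*Step 2: the resampling term.* By symmetry, $\mathsf E|dr|\le2\mathsf E|d(\Gamma_n-\Gamma_{n-1})|$. Split this expectation over the events
$$E_0=\{H(Z_n)>p\},\qquad E_k=\{p2^{-k}<H(Z_n)\le p2^{1-k}\},\quad k\ge1.$$
We have $\|d\,\mathbb I(E_k)\|_2\le C\sqrt p\,2^{-k/4}$, by the second-moment bound for $k=0$ and the fourth-moment bound for $k\ge1$. Lemma 5 yields
$$\mathsf E|dr|\le C\sqrt{p/n}\,\sum_{k\ge0}2^{-k/4}\sqrt{1+k}\le C\sqrt{p/n}.$$
The first fraction inside the braces of (11) is thus at most $C\sqrt{np}/(n\tau^2)=C\rho/\sqrt{np}$.

*Step 3: the correlation term.* Put $T=T_y-\eta/(\tau\sqrt n)$. Since $\mathsf EQ^2\le Cnp$,
$$|\mathsf E\Gamma_nf(T_y)|\le\|\eta\|_1+\frac{\|Q\|_2\|\eta\|_2}{\tau\sqrt n}+|\mathsf EQf(T)|\le C\sqrt\rho+|\mathsf EQf(T)|.$$
Choose $t_k$ with $H(t_k)=p2^{-k}$ for $k\ge1$, and let $t_0=\infty$. Let $Q_k$ be the part of the integral $Q$ over $[t_{k+1},t_k)$. Then $Q=\sum_{k\ge0}Q_k$ in $L^2$. By (6), $\|Q_k\|_2\le C$; this uses $\mu(0,\infty)\le p$ for $k=0$ and $d\mu\le dH$ for $k\ge1$.

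For $k\ge1$ define $T^{[k]}$ by
$$\tau\sqrt n\,(T-T^{[k]})=\sum_i\bigl\{\xi_i^y\mathbb I(Z_i<t_k)-\mathsf E[\xi_1^y;Z_1<t_k]\bigr\}+\sum_{l\ge k}Q_l.$$
The variable $T^{[k]}$ is $\mathcal F_{t_k}$-measurable, so $\mathsf EQ_kf(T^{[k]})=0$. The first sum on the right has variance at most $n\{\mathsf E(\xi_1^y)^4\,H(t_k)\}^{1/2}\le Cnp2^{-k/2}$. By (6), the second has variance at most $Cnp2^{-k}$. Therefore
$$|\mathsf EQ_kf(T)|\le\|Q_k\|_2\,\|T-T^{[k]}\|_2\le C\sqrt\rho\,2^{-k/4}.$$
Summing, and adding $|\mathsf EQ_0f(T)|\le C$, we obtain $|\mathsf E\Gamma_nf(T_y)|\le C\sqrt\rho$.

*Step 4: conclusion.* Since $\tau\sqrt n=\sqrt{np/\rho}$, every term of (11) is at most $C\rho/\sqrt{np}$. This proves (13), and with it the limit law. ∎

**Remark 1.** The order $(np)^{-1/2}$ in (13) cannot be improved. Take $\alpha=1$, $L=0$ and $Y$ exponential, so that $\rho=1$. Fix an integer $k\ge1$ and choose the rate of $Y$ so that $p=k/n$. As $n\to\infty$, $S_n\to k$ in probability and $D_n$ tends in law to a Poisson variable with mean $k$. The standardized estimator then has a limit law with an atom of mass $e^{-k}k^k/k!\ge1/(e\sqrt k)$. The lower limit of the left side of (13) is at least $1/(2e\sqrt k)$.

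**Corollary 8.** *(a) Let $S_n^{(-i)}$ be computed without observation $i$. Under the conditions of Theorem 7,*
$$\widehat\sigma_n^2=\frac n{D_n^2}\sum_{i=1}^n\bigl(S_n-S_n^{(-i)}-\widehat\alpha_n\delta_i^{(1)}\bigr)^2\to\sigma^2\quad\text{in probability.}$$

*(b) Let $z>0$. Along any sequence of $(\alpha,K,G,n)$ with $np\to\infty$,*
$$\liminf\mathsf P\bigl(|\widehat\alpha_n/\alpha-1|\le z/\sqrt{D_n}\bigr)\ge2\Phi(z)-1.$$

*Proof.* (a) By Lemma 3,
$$S_n-S_n^{(-i)}-\delta_i^{(1)}=\xi_i+\Gamma_n-\Gamma_n^{(-i)}.$$
With probability at least $1-1/n$, all $H(Z_i)$ exceed $n^{-2}$. Lemma 5 with $h=n^{-2}$ then shows that $n^{-1}\sum_i(\Gamma_n-\Gamma_n^{(-i)})^2\to0$ in probability. Consistency of $\widehat\alpha_n$ and the law of large numbers finish the proof.

(b) In probability, $D_n/(np)\to1$ and, by Lemma 4, $\Gamma_n/\sqrt{np}\to0$. Every subsequence has a further subsequence along which $\tau^2/p\to v\in[0,1]$. Along it, $\sum_i\xi_i/\sqrt{np}\to\mathcal N(0,v)$ in law. For $v>0$ this follows from Lyapunov's theorem and $\mathsf E\xi_1^4\le Cp$, and for $v=0$ from Chebyshev's inequality. Since $v\le1$, the assertion follows. ∎

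### 3.5 What does dropping the informative model cost?

Let $\psi'$ be the trigamma function.

**Proposition 9.** *Under (1),*
$$\sigma^2=\frac{\alpha^2}{\lambda\gamma}\bigl(1-\gamma I(\beta)\bigr),\qquad I(\beta)=(2\beta+1)\psi'(1+\beta)-\frac{\pi^2}6.$$
*Moreover, $\rho<(\pi^2/6-1)^{-1}<1.56$. Hence the left side of (13) is at most $C\sqrt{(1+\beta)(1+\theta)/n}$ for all $\beta,\theta,n$.*

*Proof.* Put $a=1+\beta$ and $v=N(t)$. Then $B=\gamma g(v)$, where $g(v)=\int_0^vw^\beta(1-w)^{-1}dw$. Integrating by parts against $\beta v^{-a}-av^{-\beta}+1$,
$$\frac{\mu(0,\infty)}{\gamma^2\lambda}=a\beta\int_0^1g^2(1-v)v^{-\beta-2}dv=2\beta\int_0^1\frac gv\,dv-2\int_0^1g\,\frac{1-v^\beta}{1-v}\,dv.$$
The expansion $g=\sum_{k\ge0}v^{a+k}/(a+k)$ gives $\int_0^1g\,v^{-1}dv=\psi'(a)$. The subtracted term equals
$$2\gamma^{-2}\iint_{s<t}K(s)(1-K(t))\,ds\,dt=\operatorname{Var}(L/\gamma)=\psi'(1)-\psi'(a),$$
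because $e^{-L/\gamma}$ has the $\mathrm{Beta}(1,\beta)$ law. This proves the formula.

Finally, $\psi'(a)<\sum_{k\ge0}((a+k)^2-\frac14)^{-1}=1/(a-\frac12)$. Hence $I(\beta)<2-\pi^2/6$. ∎

**Table 1.** Asymptotic standard deviations at $\alpha=1$. The values of $\sigma_0$ are from Mansurov et al. (2026), and $\sigma$ is from Proposition 9.

| $(\beta,\theta)$ | $\sigma_0$ | $\sigma$ | $\sigma/\sigma_0$ |
|---|---|---|---|
| (0.5, 0.5) | 1.267 | 1.383 | 1.09 |
| (1, 1) | 1.672 | 1.849 | 1.11 |
| (2, 1) | 1.934 | 2.238 | 1.16 |
| (1, 2) | 2.190 | 2.328 | 1.06 |
| (4, 2) | 3.271 | 3.642 | 1.11 |

**Remark 2.** For fixed continuous $K$ and $G$ this loss can be avoided. When all three types of observation have positive probability, (1) is equivalent to independence of $Z$ and $\Delta$. This is Abdushukurov's characterization (Mansurov et al. 2026, Theorem 1). Let $T_n^{(m)}$ be the empirical version of $T^{(m)}$. Use $\alpha_n$ if all three types occur in the sample and
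$$\max_m\sup_t\bigl|T_n^{(m)}(t)-T_n^{(m)}(\infty)R(t)/n\bigr|\le n^{-1/4},$$
and use $\widehat\alpha_n$ otherwise. The left side is $O_{\mathsf P}(n^{-1/2})$ under independence and has a positive limit otherwise. The combined estimator therefore has the limit law of Theorem 1 under (1), and that of Theorem 7 outside it. This is a standard pre-test device, and we claim no uniformity for it.

## 4 The exact rate for the pseudo-maximum-likelihood estimator

The estimator $\alpha_n$ has a shift of order $n^{-1}\log n$, produced by the lower order statistics. This shift determines its rate. In this section constants may depend on $\beta$ and $\theta$.

**Theorem 10.** *Assume (1), and let $b_n=\alpha(1-\lambda)^2\log n/(2\sigma_0\sqrt n)$. Then*
$$\sup_x\Bigl|\mathsf P\Bigl(\frac{\sqrt n(\alpha_n-\alpha)}{\sigma_0}\le x\Bigr)-\Phi(x-b_n)\Bigr|=O\Bigl(\sqrt{\frac{\log n}n}\Bigr).$$
*Consequently, the Kolmogorov distance between $\sqrt n(\alpha_n-\alpha)/\sigma_0$ and $\mathcal N(0,1)$ is asymptotically equivalent to*
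$$\frac{\alpha(1-\lambda)^2}{2\sqrt{2\pi}\,\sigma_0}\cdot\frac{\log n}{\sqrt n}.$$

*Proof.* Let $l_n$ be the point of $I_n=[\lambda-n^{-1/3},\lambda+n^{-1/3}]$ nearest to $\lambda_n$. By Hoeffding's inequality, $\mathsf P(l_n\ne\lambda_n)\le2e^{-2n^{1/3}}$. Also $\|l_n-\lambda\|_2\le n^{-1/2}$. Let $\xi_i$ now be the centred version of (2), which has all moments. Put
$$s_n=\tfrac12p(1-\lambda)^2\log n,\qquad S=\Psi_n(l_n)-s_n,\qquad \Gamma=S-D_n-\sum_i\xi_i.$$
In the notation of Lemma 6, we shall prove
$$\mathsf E\Gamma=O(1),\qquad \mathsf Er^2=O(n^{-1}\log n). \tag{14}$$

*Step 1: ranks.* Given $H(Z_i)=u$, the ratio $R(Z_i)/n$ is distributed as $\zeta_u=(1+\mathrm{Bin}(n-1,u))/n$. For fixed $a>0$ and $k\ge1$, binomial moment bounds give
$$\|\zeta_u^{-a}\|_k\le C(u+1/n)^{-a},\qquad \|\zeta_u/u-1\|_k\le C(nu)^{-1/2}\quad(u\ge1/n),$$
the first bound holding for all $u$. Hence, if $|j(u)|+u|j'(u)|\le Cu^{-a}$, then
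$$\|j(\zeta_u)-j(u)\|_2\le Cu^{-a}(1+nu)^{-1/2}. \tag{15}$$
For $u\ge1/n$ this follows from the mean value theorem and Hölder's inequality. For $u<1/n$ it follows from $\zeta_u>u$. It applies to $J_\lambda$ with $a=\lambda$, and to $\dot J_\lambda$ with $a=\lambda+\frac14$.

For $l\in I_n$ and $u\ge1/n$ we have $|\dot J_l(u)|+|\ddot J_l(u)|\le Cu^{-\lambda-1/4}$. Write $\Psi_n(l)=\sum_iZ_iJ_l(R(Z_i)/n)$. Since $H^{-1}(u)\sim\gamma u^\lambda$ at zero and grows logarithmically at one, Minkowski's inequality gives
$$\Bigl\|\sup_{l\in I_n}|\ddot\Psi_n(l)|\Bigr\|_2\le Cn. \tag{16}$$

From now on a prime denotes replacement of the last observation, and $\widetilde R$ counts the other observations. From $\Psi_n(l)=\int\sum_{j>R(t)}J_l(j/n)\,dt$ we get
$$\Psi_n(l)-\Psi_n'(l)=\int_{Z_n'}^{Z_n}J_l\Bigl(\frac{1+\widetilde R(t)}n\Bigr)dt. \tag{17}$$
The argument of $J_l$ has the law of $\zeta_u$ with $u=H(t)$, and $dt=\gamma\lambda u^{\lambda-1}(1-u^\lambda)^{-1}du$.

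Differentiate (17) at $l=\lambda$. Given $Z_n,Z_n'$, the resulting $L^2$ norm is at most
$$C\bigl\{H(Z_n\wedge Z_n')^{-1/4}+Z_n+Z_n'\bigr\},$$
which is square integrable. The Efron–Stein inequality (Efron and Stein 1981) bounds the variance of a symmetric statistic by $n/2$ times its mean squared change under one replacement. It gives $\operatorname{Var}\dot\Psi_n(\lambda)=O(n)$. By (15), $\mathsf E\dot\Psi_n(\lambda)=n\omega+O(\sqrt n)$. Together with (16), this yields
$$\|\dot\Psi_n(l)-n\omega\|_2\le C\bigl(\sqrt n+n|l-\lambda|\bigr),\qquad l\in I_n. \tag{18}$$

*Step 2: the mean.* For $u\ge1/n$, the variable $w=\zeta_u/u-1$ satisfies
$$\mathsf Ew=\frac{1-u}{nu},\qquad \mathsf Ew^2=\frac{1-u}{nu}+O\bigl((nu)^{-2}\bigr).$$
Expand $(1+w)^{-\lambda}$ to second order. The remainder is at most $C|w|^3(1+(1+w)^{-\lambda-3})$, so the moment bounds of Step 1 give
$$\mathsf E\zeta_u^{-\lambda}=u^{-\lambda}\Bigl[1-\frac{\lambda(1-\lambda)(1-u)}{2nu}+O\bigl((nu)^{-3/2}\bigr)\Bigr].$$
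For $u<1/n$ we have $|\mathsf E\zeta_u^{-\lambda}-u^{-\lambda}|\le u^{-\lambda}$. Near zero, $u^{-\lambda}H^{-1}(u)=\gamma+O(u^\lambda)$. Using the identity in Theorem 1,
$$\mathsf E\Psi_n(\lambda)=n\int_0^1H^{-1}(u)\,\mathsf EJ_\lambda(\zeta_u)\,du=np+s_n+O(1).$$
The variable $l_n$ is independent of the $Z_i$, and $\mathsf E(l_n-\lambda)=O(e^{-2n^{1/3}})$. Taylor's formula with (16) and (18) gives $\mathsf E\Psi_n(l_n)=\mathsf E\Psi_n(\lambda)+O(1)$. Thus $\mathsf E\Gamma=O(1)$.

*Step 3: the resampling difference.* By (2) and (17),
$$\begin{aligned}r={}&\int_{Z_n'}^{Z_n}\Bigl[J_{l_n}\Bigl(\frac{1+\widetilde R}n\Bigr)-J_\lambda(H)\Bigr]dt+\int_{l_n'}^{l_n}\bigl[\dot\Psi_n'(l)-n\omega\bigr]dl\\&+n\omega\bigl[(l_n-l_n')-(\lambda_n-\lambda_n')\bigr].\end{aligned}$$
The third term is bounded, and vanishes outside an event of probability $O(e^{-2n^{1/3}})$. For the second, condition on the indicators and use (18) and $|l_n-l_n'|\le1/n$. Its $L^2$ norm is $O(n^{-1/2})$.

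The integrand of the first term is independent of $(Z_n,Z_n')$. By Step 1, its $L^2$ norm at $u=H(t)$ is at most
$$Cn^{-1/2}(u+1/n)^{-\lambda-1/4}+Cu^{-\lambda}(1+nu)^{-1/2}\le Cu^{-\lambda}(1+nu)^{-1/2}.$$
By Minkowski's inequality, the second moment of the first term is at most $C\int_0^1\chi(u)^2du$, where
$$\chi(u)=\int_{1/2}^u\frac{dv}{v(1-v^\lambda)\sqrt{1+nv}}.$$
We have
$$|\chi(u)|\le C\begin{cases}1+|\log nu|,&u<1/n,\\(nu)^{-1/2},&1/n\le u\le1/2,\\n^{-1/2}|\log(1-u)|,&u>1/2.\end{cases}$$
Hence $\int_0^1\chi^2du=O(n^{-1}\log n)$, and (14) is proved.

*Step 4: conclusion.* By (14) and the Efron–Stein inequality, $\mathsf E\Gamma^2=O(\log n)$. Apply Lemma 6 with $\tau=p\sigma_0$, bounding its terms by the Cauchy–Schwarz inequality. The Kolmogorov distance of $\sqrt n(S/D_n-1)/\sigma_0$ from $\mathcal N(0,1)$ is $O(\sqrt{\log n/n})$.

Outside an event of probability $O(e^{-2n^{1/3}})$, we have $\alpha_n=(S+s_n)/D_n$ and $|D_n/n-p|\le n^{-1/3}$. There
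$$\frac{\sqrt n\,s_n}{\sigma_0D_n}=b_n\bigl(1+O(n^{-1/3})\bigr).$$
This proves the first assertion. The second follows from $\sup_x|\Phi(x-b_n)-\Phi(x)|\sim b_n/\sqrt{2\pi}$. ∎

## 5 Discussion

**Neither half of the informative model is needed.** Theorem 7 covers fixed detection limits, administrative censoring and entry times with infinite mean. The constant hazard itself supplies the integrability that product-limit theory usually assumes, through (4) and (5).

**Scope.** Suppose $1-F=\exp(-A_0/\alpha)$ for a known increasing homeomorphism $A_0$ of $[0,\infty)$. Applying (3) to $A_0(Z_i)$ reduces this case to Theorem 7. The proportional hazards class treated by Mansurov et al. is therefore also covered under arbitrary censoring laws.

**Variance and rate.** When (1) holds, $\alpha_n$ has the smaller asymptotic variance in each design of Table 1. The estimator $\widehat\alpha_n$ has the faster normal approximation for every fixed $\beta,\theta>0$. That gain is logarithmic, so the main practical reason to use $\widehat\alpha_n$ is its validity outside (1).

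**Limitations.** Independence of $L,X,Y$ and the parametric form of $F$ are still assumed. We have not computed the constant in (13), nor determined whether its dependence on $\rho$ is optimal. We do not claim that $\widehat\alpha_n$ is semiparametrically efficient.

## 6 Conclusion

Under independent censorship from both sides, the exponential scale has a closed-form, asymptotically normal estimator whenever complete lifetimes can be observed at all. Up to an explicit variance ratio, its normal approximation error is bounded by an absolute constant over the square root of the expected number of complete lifetimes. In the informative model this bound is uniform in both censoring depths, while the earlier estimator loses exactly a factor of $\log n$.
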